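# OPTIMAL REGRET FOR LEARNING IN MDPs UNDER ADVERSARIAL CORRUPTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider online learning in a Markov decision process (MDP) with $S$ states, $A$ actions, diameter $D$ and reward variance $\sigma^2$. An adaptive adversary replaces each observed reward with probability $\epsilon$ and each transition with probability $\eta$. We give an efficient algorithm whose regret is $\tilde O(\sqrt{(D+\sigma^2)SAT})+O((\sigma\epsilon+\eta D)T)$, up to lower order terms, and which knows none of $D,\sigma,\epsilon,\eta$. For $\sigma^2\le D$ this is the minimax rate. We then ask how much of the transition penalty is caused by learning. A second algorithm pays exactly the penalty that an agent who knows the MDP must pay, plus $\tilde O(S\sqrt{DAT})$ and the reward terms. We prove that the larger dependence on $S$ is necessary for this guarantee.

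## 1 INTRODUCTION

Optimistic algorithms for reinforcement learning rely on confidence sets, and a small fraction of corrupted data can invalidate those sets. The paper *Online Learning under Adversarial Corruptions* (Anonymous), which we call OLAC, studies this problem in Huber's contamination model. Its most general result, Theorem 5 (informally, Theorem 3), states a regret bound of

$$\tilde O(\sigma DS\sqrt{AT})+O(\sigma\epsilon T)\tag{1}$$

for MDPs whose rewards and transitions are both corrupted at rate $\epsilon$. Stochastic bandits are the case of one state. We improve the first term of (1) to the optimal rate. We also show that the second term omits a necessary cost of corrupted transitions, and we identify that cost for each MDP.

The model is as follows. The mean rewards $\mu_{s,a}$ are scaled to lie in $[0,1]$, and $p_{s,a}$ is the true distribution of the next state. The diameter is at most $D\ge1$, meaning that every state can be reached from every other in expected time at most $D$. At time $t$ the agent is in state $s_t$ and plays $a_t$. Write $\mu_t=\mu_{s_t,a_t}$ and $p_t=p_{s_t,a_t}$. The adversary knows the MDP, the algorithm's internal state, the history and $a_t$, and chooses distributions $Q_t,q_t$. The observed reward and the next state are

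$$\tilde r_t\sim(1-\epsilon)\mathcal N(\mu_t,\sigma^2)+\epsilon Q_t,\qquad s_{t+1}\sim(1-\eta)p_t+\eta q_t .$$

That is, a clean reward and a clean next state are drawn, and independent coins decide whether each is replaced. We assume $\epsilon<1/2$, $\eta<1$ and $A,T\ge2$. OLAC has $\eta=\epsilon$. The case $\eta=0$ covers an agent that moves according to the true MDP and sees its true state.

Let $\rho^*$ be the optimal average reward of the true MDP. The pseudo-regret is

$$\mathsf{Reg}=T\rho^*-\mathbb E\sum_{t=1}^T\mu_t ,$$

which differs from the definition in OLAC by at most $D$.

**Overview of results.** The informal statements take $\epsilon\le1/4$. The formal upper bounds cover every $\epsilon<1/2$.

**Theorem 1 (Informal Theorem).** *A polynomial time algorithm that is given only $S,A,T$ achieves*
$$\mathsf{Reg}=\tilde O\big(\sqrt{(D+\sigma^2)SAT}+DS^2A\big)+O\big((\sigma\epsilon+\eta D)T\big).$$
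*For $\sigma^2\le D$ and $T\ge DS^3A$, the first term is optimal up to logarithms. The second, capped at $T$, is optimal up to a constant.*

At $\sigma=1$ this saves a factor $\sqrt{DS}$ in the first term of (1). Since the term $\eta DT$ is necessary, (1) cannot hold with absolute constants when corrupted transitions move the agent.

Without corruptions, the rate $\sqrt{DSAT}$ is known, even with the bias span in place of $D$ (Zhang & Ji, 2019; Boone & Zhang, 2024; Zamir et al., 2026). With perturbed dynamics, the closest result we know is that of Ortner et al. (2014) on approximate state representations. It has a linear term of the same form but keeps the learning cost of UCRL2. Theorem 1 makes both terms optimal at once, against an adaptive adversary of unknown strength.

The term $\eta DT$ is a worst case over MDPs, and it is vacuous once $\eta\ge1/D$. For a given MDP, let the *robust gain* $\rho_\eta$ be the largest average reward that an agent who knows the MDP can guarantee against every adversary. No algorithm avoids the loss $(\rho^*-\rho_\eta)T$. We show that it is the only linear cost of corrupted transitions.

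**Theorem 2 (Informal Theorem).** *An algorithm that is given $S,A,T$ and a number $H\ge\min\{D,1/\eta\}$ achieves*
$$\mathsf{Reg}\le(\rho^*-\rho_\eta)T+\tilde O\big(S\sqrt{HAT}+\sigma\sqrt{SAT}\big)+O(\sigma\epsilon T).$$

So once the unavoidable loss is subtracted, the linear term of (1) is attainable, and the factor $D$ improves to $\sqrt D$. This algorithm takes time exponential in $S$.

Regret against a maximin value has been studied in episodic problems. Over $K$ episodes, Tian et al. (2021) obtain order $K^{2/3}$. Appel & Kosoy (2025) obtain order $\sqrt{S^3AK}$ in robust MDPs, also without an efficient algorithm. Liu et al. (2026) obtain order $\sqrt K$ in games with simultaneous moves. Theorem 2 needs no resets and is linear in $S$. Our last result shows that this dependence is optimal.

**Theorem 3 (Informal Theorem).** *For every algorithm and all large $T$, some MDP of diameter at most $D$ and some adversary with $\eta=\Theta(1/D)$ force*
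$$\mathsf{Reg}\ge(\rho^*-\rho_\eta)T+\tilde\Omega(S\sqrt{DAT}).$$

Hence no algorithm can combine the rate $\sqrt{DSAT}$ of Theorem 1 with the linear term of Theorem 2. We know of no earlier lower bound showing this separation.

**Techniques.** For rewards we use an order statistic slightly above the median, a variant of the median estimates of OLAC and Kapoor et al. (2019). The first algorithm is KL-UCRL (Filippi et al., 2010) with a confidence radius that is only logarithmic in $S$. Its confidence sets need not contain the true transitions, but they are nearly optimistic in the $S+1$ directions that matter. The discount factor $1-1/T$ and the self-bounding variance argument follow Zamir et al. (2026) and the episodic literature.

Theorem 2 must handle an adversary that helps the agent for a while and then stops. We keep weights on pairs of a policy and a value function. At each stage we choose a potential that makes every state responsible for testing a $1/S$ fraction of the weight. This is a one-sided, weighted analogue of the balanced points that Chen et al. (2024) use to find fixed points of contractions. The tests are betting supermartingales, a device also used by Appel & Kosoy (2025). For Theorem 3, the adversary's help hides information, so that the agent must repeat a search among $\tilde\Omega(SA)$ candidates $\tilde\Omega(S)$ times.

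## 2 CORRUPTED TRANSITIONS AND REWARDS

Let $\Phi$ be the standard normal distribution function, and put

$$L=4\ln(4SAT),\quad \kappa=1-2\epsilon,\quad b=\Phi^{-1}\Big(\frac1{2(1-\epsilon)}\Big),\quad W=\frac{\sigma\sqrt{SATL}}{\kappa}+\frac{SAL^2}{\kappa^2}.$$

For $\epsilon\le1/4$ we have $\epsilon\le b\le2\epsilon$. All hidden constants are absolute. For a function $f$ on states, $qf$ and $\mathrm{sd}_qf$ denote its mean and standard deviation under $q$, and $\mathrm{sp}f=\max f-\min f$.

We use the standard fact that some $h^*$ with values in $[0,D]$ and minimum $0$ satisfies

$$\rho^*+h^*(s)=\max_a\{\mu_{s,a}+p_{s,a}h^*\}\tag{2}$$

(Bartlett & Tewari, 2009; Jaksch et al., 2010).

**The robust gain.** Worst case contamination acts like discounting, as in Wang & Zou (2021). For $\eta>0$, let $V_\eta$ solve $V_\eta(s)=\max_a\{\mu_{s,a}+(1-\eta)p_{s,a}V_\eta\}$. Define $\rho_\eta=\eta\min V_\eta$ and $g=V_\eta-\min V_\eta$. For $\eta=0$, take $\rho_0=\rho^*$ and $g=h^*$. In both cases

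$$\rho_\eta+g(s)=\max_a\{\mu_{s,a}+(1-\eta)p_{s,a}g\}.\tag{3}$$

Let $\pi_\eta$ be a policy that attains the maxima.

**Lemma 1.** *We have $0\le g\le\min\{D,1/\eta\}$ and $0\le\rho^*-\rho_\eta\le\eta D$. The policy $\pi_\eta$ earns at least $T\rho_\eta-D$ in expectation against every adversary. If $q_t$ is always a point mass at a zero of $g$, no algorithm earns more than $T\rho_\eta+g(s_1)$.*

*Proof.* For $\eta>0$ we have $0\le V_\eta\le1/\eta$. If $s'$ is reached from $s$ in a random time $\ell$ with mean at most $D$, then
$$V_\eta(s)\ge\mathbb E[(1-\eta)^\ell]\,V_\eta(s')\ge(1-\eta D)V_\eta(s')\ge V_\eta(s')-D.$$
This bounds $g$. By (3), the conditional mean of $\mu_t+g(s_{t+1})-g(s_t)$ is at least $\rho_\eta$ under $\pi_\eta$, and at most $\rho_\eta$ against the stated adversary. Summing over $t$ gives the last two claims. Taking $q_t=p_t$ shows $\rho_\eta\le\rho^*$. Finally, $\mu_{s,a}+p_{s,a}g\le\rho_\eta+\eta D+g(s)$ for all $s,a$. Summing along an optimal clean trajectory gives $\rho^*\le\rho_\eta+\eta D$. □

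**The reward index.** Suppose that $n$ rewards have been observed at $(s,a)$, and let $\alpha=L/\max\{n,1\}$. The index $y(s,a)$ is the observation of rank $\lceil n/2+\sqrt{nL}\rceil$ in increasing order, clipped to $[0,1]$. It is $1$ if there is no such observation. Computing it requires neither $\sigma$ nor $\epsilon$.

**Lemma 2.** *With probability at least $1-1/(2T)$, for all $(s,a)$ and all $n\le T$,*
$$-\sigma b\le y(s,a)-\mu_{s,a}\le\sigma b+8\sigma\sqrt\alpha/\kappa+64\alpha/\kappa^2.\tag{4}$$

*Proof.* The case $n=0$ is immediate, and clipping preserves both inequalities. Write each clean reward as $\mu_{s,a}+\sigma Z$. An observation is uncorrupted with $Z\ge-b$ with probability $(1-\epsilon)\Phi(b)=1/2$, independently across visits. By Hoeffding's inequality, more than $n/2-\sqrt{nL}$ observations are of this kind, except with probability $e^{-2L}$. This gives the lower bound.

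The upper bound is trivial unless $\sqrt\alpha\le\kappa/8$. In that case let $x=b+8\sqrt\alpha/\kappa$. The normal hazard rate exceeds $3/4$ on $[0,\infty)$, so
$$(1-\epsilon)(1-\Phi(x))\le\tfrac\kappa2e^{-6\sqrt\alpha/\kappa}\le\tfrac\kappa2-2\sqrt\alpha .$$
Thus an observation is uncorrupted with $Z\le x$ with probability at least $1/2+2\sqrt\alpha$. At least $n/2+\sqrt{nL}$ observations are of this kind, except with probability $e^{-2L}$. A union bound completes the proof. □

Let $y_t$ and $\alpha_t$ be the values in use for the pair played at time $t$. At the $i$th visit to a pair, both of our algorithms use $\max\{n,1\}\ge i/2$. Therefore $\sum_t\sqrt{\alpha_t}\le3\sqrt{SATL}$, and

$$\sum_t\alpha_t\le SAL^2,\qquad \sum_t(y_t-\mu_t)_+\le\sigma bT+O(W),\tag{5}$$

where the last sum runs over the steps at which (4) holds.

## 3 LEARNING IN MDPs

The efficient algorithm is given in Figure 1. Each inner maximization reduces to a one-dimensional search (Filippi et al., 2010), and $O(T\log T)$ rounds of value iteration suffice for step 2. The doubling rule allows at most $SAL$ episodes, so the running time is polynomial in $S,A,T$.

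> **Input:** $S,A,T$. In each episode:
>
> 1. For each $(s,a)$, with $n$ previous visits, compute $y(s,a)$ and the empirical distribution $\hat p$ of the observed next states. Let $C(s,a)=\{q:\mathrm{KL}(\hat p\|q)\le L/n\}$. If $n=0$, let $C(s,a)$ contain all distributions.
> 2. Let $V$ solve $V(s)=\max_a\{y(s,a)+(1-\frac1T)\max_{q\in C(s,a)}qV\}$. Find a policy that attains each outer maximum to within $1/T$.
> 3. Follow this policy until some pair has been played $\max\{n,1\}$ times in the episode.

Figure 1: A robust KL-UCRL algorithm.

**Theorem 4.** *The algorithm in Figure 1 achieves*
$$\mathsf{Reg}=O\big(L\sqrt{DSAT}+DS^2AL^2+W+\sigma bT+\eta DT\big).$$

We first show that $C(s,a)$ is nearly optimistic in any fixed direction. The argument adapts the duality of Honda & Takemura (2010) and the mixture bound of Agrawal et al. (2021) to corrupted samples.

**Lemma 3.** *Fix $(s,a)$, $n\ge1$ and a function $X$ on states with values in $[0,D]$ and minimum $0$. Except with probability $(n+1)e^{-L}$, the set $C(s,a)$ built from the first $n$ visits, if they occur, contains some $q$ with $qX\le p_{s,a}X+\eta D$.*

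*Proof.* Let $\nu=p_{s,a}X+\eta D$, and let $X_i$ be the value of $X$ at the $i$th observed next state. Its conditional mean is at most $\nu$. If $\nu=0$, take $q=\hat p$. Otherwise put
$$F(\lambda)=\prod_{i\le n}(1-\lambda+\lambda X_i/\nu),\qquad\lambda\in[0,1],$$
omitting visits that do not occur. Then $\mathbb E\int_0^1F\le1$. The polynomial $F$ is a nonnegative combination of the functions $\lambda^j(1-\lambda)^{n-j}$. Each of these has maximum at most $1/\binom nj$, which is $n+1$ times its integral. So Markov's inequality gives $\max F\le e^L$, except with the stated probability.

Take a maximizer $\lambda$ and set $\phi=1-\lambda+\lambda X/\nu$. This function is positive on the support of $\hat p$, since $F(\lambda)\ge F(0)=1$. The derivatives of $\ln F$ towards $0$ and towards $1$ are nonpositive, which gives $\hat p(1/\phi)\le1$ and $\hat p(X/\phi)\le\nu$. Let $q=\hat p/\phi$, with any missing mass placed at a zero of $X$. Then $qX\le\nu$ and $\mathrm{KL}(\hat p\|q)\le\hat p\ln\phi\le L/n$. □

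*Proof of Theorem 4.* Since $\mathsf{Reg}\le T$, we may assume $\eta D\le1/2$.

**Good episodes.** Let $\ell_z(s)$ be the least expected time to reach $z$ from $s$ in the true MDP. For a visited pair, write $p=p_{s,a}$, and let $p^\circ$ be the empirical distribution of its clean next states. Call an episode *good* if its data satisfy the following at every visited pair:

- the bounds (4);
- the conclusion of Lemma 3 for $\max h^*-h^*$ and for every $\ell_z$;
- the bounds
$$\mathrm{TV}(\hat p,p^\circ)\le2\eta+\alpha,\quad\mathrm{KL}(p^\circ\|p)\le S\alpha,\quad(p^\circ-p)h^*\le\sqrt{2\alpha}\,\mathrm{sd}_ph^*+D\alpha.\tag{6}$$

For a fixed pair and a fixed $n$, each bound in (6) fails with probability at most $(n+1)e^{-L}$. This follows from a Chernoff bound on the number of replacements, the method of types, and Bernstein's inequality, respectively. By a union bound, all episodes are good with probability at least $1-1/T$. At an unvisited pair, the conclusion of Lemma 3 holds with $q=p$.

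**Span and optimism.** Fix a good episode, and note that $0\le V\le T$. For a state $z$, let $s$ minimize $V+3\ell_z$. Suppose $s\ne z$. Some action $a$ has $p_{s,a}\ell_z=\ell_z(s)-1$, so some $q\in C(s,a)$ has $q\ell_z\le\ell_z(s)-1/2$. Then
$$V(s)\ge qV-1\ge V(s)+3\ell_z(s)-3q\ell_z-1\ge V(s)+\tfrac12,$$
a contradiction. Hence $V(z)\le V+3\ell_z$ for every $z$, and $\mathrm{sp}V\le3D$.

Next let $s$ minimize $f=V-h^*$, and let $a$ attain (2) at $s$. Some $q\in C(s,a)$ satisfies
$$qV-V(s)\ge qh^*-h^*(s)\ge\rho^*-\mu_{s,a}-\eta D.$$
Since $V(s)\ge y(s,a)+qV-qV/T$, we obtain $qV/T\ge\rho^*-\sigma b-\eta D$. Therefore
$$\min V/T\ge\rho^*-\sigma b-\eta D-3D/T.\tag{7}$$

**The error in one step.** If distributions $u,v$ satisfy $\|\sqrt u-\sqrt v\|_2\le r$, then for every function $\phi$,
$$|(u-v)\phi|\le2r\,\mathrm{sd}_v\phi+r^2\,\mathrm{sp}\,\phi,\qquad\mathrm{sd}_u\phi\le\mathrm{sd}_v\phi+r\,\mathrm{sp}\,\phi.\tag{8}$$
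For the first inequality, apply $u-v=2\sqrt v(\sqrt u-\sqrt v)+(\sqrt u-\sqrt v)^2$ to $\phi-v\phi$. The second is the triangle inequality for $\|\sqrt u(\phi-v\phi)\|_2$. Recall also that $\|\sqrt u-\sqrt v\|_2^2$ is at most $\mathrm{KL}(u\|v)$ and at most $2\mathrm{TV}(u,v)$.

For $q\in C(s,a)$, (6) and (8) now give
$$\begin{aligned}
(q-\hat p)V&\le2\sqrt\alpha\,\Big(\mathrm{sd}_ph^*+\mathrm{sd}_pf+3D\big(\sqrt{S\alpha}+\sqrt{4\eta+2\alpha}\big)\Big)+3D\alpha,\\
(\hat p-p^\circ)V&\le3D(2\eta+\alpha),\\
(p^\circ-p)f&\le2\sqrt{S\alpha}\,\mathrm{sd}_pf+4DS\alpha .
\end{aligned}$$
Add these to the last bound in (6). For every $q\in C(s_t,a_t)$ we get
$$(q-p_t)V\le e_t:=c_0\big(\sqrt{\alpha_t}\,\mathrm{sd}_{p_t}h^*+\sqrt{S\alpha_t}\,\mathrm{sd}_{p_t}f+DS\alpha_t+\eta D\big),$$
where $c_0\ge3$ is an absolute constant. This also holds at unvisited pairs, where $\alpha_t\ge1$. The choice of $a_t$ and (7) yield
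$$\rho^*-\mu_t+V(s_t)-p_tV\le\beta_t:=(y_t-\mu_t)_++\sigma b+\eta D+4D/T+e_t.\tag{9}$$

**Summing the errors.** Write $\langle x\rangle$ for the expected sum of $x_t$ over the steps before the first episode that is not good. Membership in this range is determined before each step. Put $M=DS^2AL^2+\eta DT$ and $B=\langle\beta\rangle$.

Suppose $\phi$ takes values in $[0,R]$ and is fixed at the start of each episode. The conditional mean of $\phi(s_{t+1})$ is within $\eta R$ of $p_t\phi$. Telescoping in each episode gives
$$|\langle\phi(s_t)-p_t\phi\rangle|\le R(SAL+\eta T)\le RM/D.\tag{10}$$
Moreover, $(\mathrm{sd}_{p_t}\phi)^2\le p_t\phi^2-\phi(s_t)^2+2R(\phi(s_t)-p_t\phi)_+$. Applying (10) to $\phi^2$ gives
$$\langle(\mathrm{sd}_{p_t}\phi)^2\rangle\le R^2M/D+2R\,\langle(\phi(s_t)-p_t\phi)_+\rangle.$$

By (2), $p_th^*-h^*(s_t)\le\rho^*-\mu_t\le1$. Together with (9), this also gives $f(s_t)-p_tf\le\beta_t$. Taking $\phi=D-h^*$ and $\phi=f-\min f$, we find
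$$\langle(\mathrm{sd}_{p_t}h^*)^2\rangle\le DM+2DT,\qquad\langle(\mathrm{sd}_{p_t}f)^2\rangle\le16DM+8DB.$$
By (5) and the Cauchy–Schwarz inequality,
$$B=O\big(\sigma bT+W+M+L\sqrt{DSAT}+\sqrt{MB}\big).$$
The last term contributes at most $B/2+O(M)$, so it can be dropped. Finally, (9) and (10) give $\mathsf{Reg}\le B+3M+1$. □

The next theorem shows that the bound is tight.

**Theorem 5.** *Consider MDPs with at most $S$ states, $A$ actions and diameter at most $D$. The worst case regret of every algorithm is at least each of the following:*

1. *$(1-1/A)\min\{1,2\sigma b\}\,T$;*
2. *$\frac12\min\{1,\eta D\}\,T$, if $S\ge2$;*
3. *$0.015\sqrt{DSAT}$, for integers $S,A\ge10$, $D\ge20\log_AS$ and $T\ge DSA$.*

*Proof.* Part 1 is the usual indistinguishability argument; see Agrawal et al. (2024). Assume $\sigma b>0$ and let $\Delta=\min\{1,2\sigma b\}$. The pointwise maximum of the densities of $(1-\epsilon)\mathcal N(0,\sigma^2)$ and $(1-\epsilon)\mathcal N(\Delta,\sigma^2)$ has mass $2(1-\epsilon)\Phi(\Delta/(2\sigma))\le1$. So the adversary can give both means the same observed law. Use one state, with mean $\Delta$ at a uniformly random action and mean $0$ elsewhere.

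For part 2, take states $0$ and $1$ with mean rewards $0$ and $1$, and start at $0$. Every action at $0$ moves to $1$ with probability $1/D$. At $1$, one action stays and the others return to $0$. The diameter is $D$ and $\rho^*=1$. Solving (3) gives $g(0)=0$ and $1-\rho_\eta=\eta D/(1-\eta+\eta D)$. Now apply Lemma 1.

Part 3, without corruptions, is Theorem 5 of Jaksch et al. (2010). Their instance has deterministic rewards, to which a learner could add Gaussian noise itself. The adversary simply uses the clean distributions. □

With $\sigma=1$ and $\epsilon=\eta=1/D$, part 2 forces regret $T/2$, whereas the linear term of (1) is $O(T/D)$.

## 4 COMPETING WITH THE ROBUST GAIN

We now assume that a number $H\ge\max\{1,\max g\}$ is known. By Lemma 1, any $H\ge\min\{D,1/\eta\}$ will do. Put $\Gamma=\lceil HS^2AL\rceil$. We assume $\Gamma\le T$, since otherwise Theorem 6 below holds for every algorithm.

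A *hypothesis* $\theta=(\pi_\theta,g_\theta)$ consists of a deterministic policy and a function on states whose values are multiples of $1/T$ in $[0,H]$. The set $\Theta$ of hypotheses has size at most $(A(HT+1))^S\le e^{SL}$. We write $|w|$ for the total mass of a measure $w$ on $\Theta$.

**Lemma 4.** *For every nonzero measure $w$ on $\Theta$, there are a function $h$ on states with values in $[0,H]$ and a decomposition $w=\sum_sw_s$ into nonnegative measures with two properties. Each $w_s$ has mass $|w|/S$. For each $\theta$ in the support of $w_s$, the function $g_\theta-h$ attains its maximum at $s$.*

*Proof.* Maximize $\sum_{s,\theta}w_s(\theta)g_\theta(s)$ over decompositions with $|w_s|=|w|/S$. This is a transportation problem. Its optimal dual variables satisfy $c(\theta)+h(s)\ge g_\theta(s)$, with equality whenever $w_s(\theta)>0$. This is the second property. For any $s,s'$, a hypothesis in the support of $w_s$ gives $h(s)-h(s')\le g_\theta(s)-g_\theta(s')\le H$. Shift $h$ so that its minimum is $0$. □

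The algorithm is given in Figure 2. Its subroutine tests whether a target average reward $\tau$ is attainable. The index $y_t$ is computed from all rewards seen at $(s_t,a_t)$ before time $t$, across all tests. The whole algorithm stops after $T$ steps.

> **Input:** $S,A,T,H$. Set $U=1$ and repeat the following *sweep*.
>
> For $j=14,15,\dots$, run Test$(\tau,j)$ with $\tau=\max\{0,U-2^{-j}\}$. At the first rejection, set $U=\tau$ and end the sweep.
>
> **Test$(\tau,j)$.** Let $\lambda=2^{-j}/H$, and let $w$ be the uniform distribution on $\Theta$. Repeat the following episode until $\Gamma4^j$ steps have been used.
>
> 1. Obtain $h$ and $(w_s)$ from Lemma 4, and put $\omega_s=1+56\lambda h(s)$.
> 2. For each $s$, let $\pi(s)$ be the value of $\pi_\theta(s)$ with the most mass under $w_s$. Let $\nu_s$ be the restriction of $w_s$ to $\{\theta:\pi_\theta(s)=\pi(s)\}$, rescaled to have mass $\omega_s|w|/(2SA)$.
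> 3. Set all $x_s=v_s=0$ and follow $\pi$. After step $t$, compute $z_t=\tau-y_t+h(s_t)-h(s_{t+1})$. Add $\lambda z_t$ to $x_{s_t}$ and $\lambda^2z_t^2$ to $v_{s_t}$. Stop when some $J_s:=x_s^2+v_s$ reaches $1/2000$, or time runs out.
> 4. Put $u_s=x_s+2x_s^2-6v_s$. Replace $w$ by $w'=w+\sum_s(e^{-u_s}-1)\nu_s$. If $|w'|<e^{-2SL}$, reject.

Figure 2: An algorithm that competes with the robust gain.

**Theorem 6.** *The algorithm in Figure 2 achieves*
$$\mathsf{Reg}\le(\rho^*-\rho_\eta)T+2\sigma bT+O\big(S\sqrt{HATL}+W\big).$$

By Lemma 1, the first term is necessary for every MDP, up to an additive $H$. When $2\sigma b\le1$, part 1 of Theorem 5 shows that the second is optimal up to the factor $1-1/A$.

We record some bounds for the proof. We have $\lambda H\le10^{-4}$, so $1\le\omega_s\le2$. The restriction in step 2 has mass at least $|w|/(SA)$, so $\nu_s\le w_s$ and all weights stay positive. Since $|z_t|\le2H$, one step increases $\sqrt{J_s}$ by at most $2\sqrt2\lambda H$. Hence at all times
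$$J_s\le1/900,\qquad|x_s|\le1/30,\qquad|u_s-x_s|\le6J_s,\qquad|u_s|\le1/25.\tag{11}$$

The first lemma says that a test nearly earns its target for as long as it runs.

**Lemma 5.** *On every trajectory, the steps of Test$(\tau,j)$ satisfy $\sum_t(\tau-y_t)\le90\,\Gamma2^j$.*

*Proof.* Consider an episode of length $n$. By (11), $u_s^2\le x_s^2+12|x_s|J_s+36J_s^2\le x_s^2+J_s/2$. Therefore
$$1-e^{-u_s}\ge u_s-u_s^2\ge x_s+J_s/2-7v_s.\tag{12}$$
Next use the identity $(a-a')^2=2a(a-a')+a'^2-a^2$ and the bound $h(s_t)-h(s_{t+1})\le z_t+1$. They give
$$\sum_t(h(s_t)-h(s_{t+1}))^2\le2\sum_th(s_t)z_t+2Hn+H^2.$$
Since $z_t^2\le2+2(h(s_t)-h(s_{t+1}))^2$, it follows that
$$\sum_sv_s\le4\lambda\sum_sh(s)x_s+6\lambda^2Hn+2\lambda^2H^2.\tag{13}$$
Telescoping also gives $\sum_sx_s\ge\lambda\sum_t(\tau-y_t)-\lambda H$.

Multiply (12) by $\omega_s$ and sum over $s$. The choice of $\omega_s$ cancels the first term on the right of (13), and we obtain
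$$\begin{aligned}
2SA\ln\frac{|w|}{|w'|}&\ge\sum_s\omega_s(1-e^{-u_s})\ge\sum_s\big(\omega_sx_s+J_s/2-14v_s\big)\\
&\ge\lambda\sum_t(\tau-y_t)-84\lambda^2Hn+\tfrac12\sum_sJ_s-2\lambda H.
\end{aligned}$$
In every episode except possibly the last, $\frac12\sum_sJ_s\ge1/4000\ge2\lambda H$. By (11) and the rejection rule, the final mass is at least $e^{-2SL-1}$. Summing over the episodes of a test of length $m\le\Gamma4^j$ gives
$$\sum_t(\tau-y_t)\le6S^2AL/\lambda+84\lambda Hm\le90\,\Gamma2^j.\qquad\square$$

The second lemma says that attainable targets are rarely rejected. Put $\bar\rho=\rho_\eta-\sigma b-1/T$.

**Lemma 6.** *With probability at least $1-1/T$, (4) holds throughout and no test with $\tau\le\bar\rho$ rejects.*

*Proof.* We analyze the run in which $y_t$ is replaced by $\max\{y_t,\mu_t-\sigma b\}$. It coincides with the real run on the event of Lemma 2.

Condition on the history before a test with $\tau\le\bar\rho$. Let $\theta^*=(\pi_\eta,\bar g)$, where $\bar g$ is $g$ rounded down to the grid. Consider an episode and a state $s$ with $\nu_s(\theta^*)>0$. Then $\pi(s)=\pi_\eta(s)$, and Lemma 4 gives $h(s)-h(s')\le\bar g(s)-\bar g(s')$ for every $s'$. At each visit to $s$, (3) and $g\ge0$ therefore imply
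$$\mathbb E[z_t\mid\text{past}]\le\tau-\mu_t+\sigma b+g(s)-(1-\eta)p_tg+1/T=\tau-\bar\rho\le0.$$
At this visit $u_s$ changes by $\xi-4\lambda^2z_t^2\le\xi-\xi^2$, where $\xi=(1+4x_s)\lambda z_t$ and $x_s$ is the value before the step. Here $\xi$ has nonpositive conditional mean, and $e^{\xi-\xi^2}\le1+\xi$ because $|\xi|\le1/2$. So $e^{u_s}$ is a supermartingale, and $\mathbb Ee^{u_s}\le1$ at the end of the episode.

Put $c_s=\nu_s(\theta^*)/w(\theta^*)$, so that $\sum_sc_s\le1$. By convexity of $x\mapsto1/x$,
$$\frac{w(\theta^*)}{w'(\theta^*)}=\Big(1-\sum_sc_s+\sum_sc_se^{-u_s}\Big)^{-1}\le1-\sum_sc_s+\sum_sc_se^{u_s}.$$
Thus $1/w(\theta^*)$ is a supermartingale across episodes. It starts at $|\Theta|\le e^{SL}$ and exceeds $e^{2SL}$ upon rejection. By Ville's inequality, the test rejects with probability at most $e^{-L}$. There are at most $T$ tests, and $Te^{-L}\le1/(2T)$. □

*Proof of Theorem 6.* We claim that on the event of Lemma 6,
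$$\sum_{t\le T}(\bar\rho-y_t)\le O(\sqrt{\Gamma T}).\tag{14}$$
This is clear if $\bar\rho\le0$, so assume $\bar\rho>0$. Every rejected target exceeds $\bar\rho$. Hence $\Delta=U-\bar\rho$ stays in $[0,1]$, and a rejection at level $j$ lowers it by exactly $2^{-j}$.

By Lemma 5, a test at level $j$ that lasts $m$ steps contributes at most
$$90\,\Gamma2^j+m(2^{-j}-\Delta)\le91\,\Gamma2^j-m\Delta$$
to (14). So a sweep whose last level is $i$ contributes at most $182\,\Gamma2^i$. If $i>14$, the test at level $i-1$ ran in full, and the bound improves to
$$182\,\Gamma2^i-\Delta\Gamma4^{i-1}.$$
This is positive only if $\Delta<728\cdot2^{-i}$, and at most $728$ rejections at level $i$ can occur in that range. At level $14$ there are at most $2^{14}$ rejections in total. Only the final sweep can end without a rejection.

Thus, for each $i$, only $O(1)$ sweeps with last level $i$ contribute a positive amount. A level $i>14$ is reached only if $\Gamma4^{i-1}\le T$. Summing the geometric series proves (14).

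Finally,
$$T\rho_\eta-\sum_t\mu_t=\sum_t(\bar\rho-y_t)+\sigma bT+1+\sum_t(y_t-\mu_t).$$
Apply (14) and (5). The failure event adds at most $1$ to the expectation. □

## 5 A MATCHING LOWER BOUND

**Theorem 7.** *There are absolute constants $S_0,c_1>0$ such that the following holds. Let $S\ge S_0$, $A\ge2$, $0<\eta\le1/(10\log_2S)$ and $T\ge S^4A/\eta^3$. For every algorithm, there are an MDP with at most $S$ states, $A$ actions and diameter at most $5/\eta$, and an adversary that leaves the rewards clean, such that*
$$\mathsf{Reg}\ge(\rho^*-\rho_\eta)T+c_1\frac{S\sqrt{AT/\eta}}{(\ln S)^{3/2}}.$$

Up to logarithms, this matches the term $S\sqrt{HATL}$ of Theorem 6 with $H=1/\eta$.

*Proof.* Let $d$ be the largest integer with $(d+2)2^d+1\le S$. Then $2^d=\Theta(S/\ln S)$ and $\eta d\le1/10$. For a small absolute constant $c\le1/100$, put
$$m=\Big\lfloor\frac{2^{d-1}}{d+1}\Big\rfloor,\qquad n=\lfloor T/m\rfloor,\qquad k=2^{d-1}A,\qquad\delta=c\sqrt{\frac k{\eta n}}.$$
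Since $n\ge S^3A/\eta^3$, we have $(m+1)\delta\le\eta/100$. Also put
$$x_j=\tfrac12e^{-j\delta},\qquad\beta=e^{-(m+1)\delta}\ge1-\tfrac\eta{100},\qquad\psi=(1-\eta)^{d-1}\ge0.9,\qquad G=\tfrac1{2\eta}.$$
Time is divided into $m$ periods of length $n$. In each period the agent will have to find a new secret action.

**States and rewards.** The main part of the MDP is a butterfly network. Its nodes are the pairs $(r,v)$ with $0\le r\le d$ and $v\in\{0,1\}^d$. For $r<d$, two edges lead from $(r,v)$ to layer $r+1$, by setting bit $r+1$ of $v$ to $0$ or $1$. Action 1 selects one edge and all other actions select the other. Nodes in layer $0$ are *entries* and nodes in layer $d$ are *exits*. Each entry has exactly one path to each exit.

The entries are also the leaves of a complete binary tree, in which each action moves to a chosen child. Entries have mean reward $0$. All other network and tree nodes have mean reward $1/2$. There are two further states.

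- At $\top$, action 1 stays and has mean reward $1$. The other actions move to $\bot$ with mean reward $0$.
- At $\bot$, action 1 stays and has mean reward $1/2$. The other actions move to the root of the tree with mean reward $0$.

The agent starts at $\bot$.

**Secrets.** For $j=1,\dots,m$ we draw a *secret*, which is a path from an entry to an exit together with an action at that exit. At stage $j$, call a node *old* if it lies on one of the first $j-1$ secret paths. A uniformly random path meets any given node with probability $2^{-d}$, and there are at most $2^{d-1}$ old nodes. So some entry has at least $2^{d-1}$ paths that avoid all old nodes. Let $z_j$ be the first such entry in a fixed order.

Draw secret $j$ uniformly among these paths from $z_j$ and the $A$ final actions. There are at least $k$ choices, and they end in distinct exit–action pairs.

**Transitions.** We define kernels $K_j$ whose rows have mass $1-\eta$. The deterministic moves in the tree and at $\top,\bot$ receive this full mass. In the network, each action sends a *forward mass* along its edge, or to $\top$ if it is played at an exit.

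- At an exit, the forward mass is $x_l$ for the final action of a secret $l\le j$, and $x_{j+1}$ otherwise.
- In layers $1,\dots,d-1$, it is $1-\eta$.
- At the entry $z_l$ with $l\le j$, it is $\eta/(\psi x_l)$. At every other entry it is $\eta/(\psi\beta x_{m+1})$.

If an edge enters a node that is old at stage $j$, and the edge is not on that node's secret path, we multiply its forward mass by $\beta$ and call it *penalized*. Each entry also keeps mass $1-4\eta$ on itself. All remaining mass goes to $\bot$. The forward masses at entries lie in $[1.9\eta,3\eta]$.

The true kernel is $p=K_m/(1-\eta)$. In period $j$, the adversary produces the kernel
$$P_j=K_j+\tfrac\eta2(\mathbf 1_\bot+\mathbf 1_{z_j}),$$
where $\mathbf 1_s$ is the point mass at $s$. It keeps $P_m$ for any leftover steps.

To check that this is allowed, note that each forward mass in $K_m$ is between $\beta^3$ and $1$ times its value in $K_j$. So the mass at $\bot$ in $K_m$ exceeds that in $K_j$ by at most $1-\beta^3\le\eta/2$. Hence $P_j\ge K_m$ entrywise, and the adversary can use the rows of $(P_j-K_m)/\eta$ as $q_t$. The kernel $P_j$ does not depend on later secrets. It depends on secret $j$ only through the row of its final action.

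**The diameter is at most $5/\eta$.** Under $p$, reaching $\bot$ from any state takes expected time at most $2d+2+1/(3\eta)\le1/\eta$. The same bound holds for a round trip from $\bot$ through the network. Such a trip can be steered to visit any chosen state with probability at least $(1.9/3)\beta^{d-1}x_{m+1}\ge1/4$. Repeating trips gives the claim.

**The robust gain is at least $1/2$.** Define $f(\top)=G$, and let $f=0$ at $\bot$, the tree nodes and the entries. At any other node, let $f$ be $G$ times the largest product of forward masses under $K_m$ along a route from that node to $\top$. We claim that
$$\max_a\{\mu_{s,a}+(K_mf)(s,a)\}\ge\tfrac12+f(s)\quad\text{for all }s.$$
This is immediate except at entries, where it suffices to find a route whose product is at least $\eta$. From $z_l$, secret $l$ has product exactly $\eta$. From any other entry, move forward, and on meeting an old node follow its secret path. At most one edge is penalized and the final mass is at least $x_{m+1}$, so the product is again at least $\eta$.

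By monotonicity of the discounted Bellman operator, $V_\eta\ge f+1/(2\eta)$. Thus $\rho_\eta\ge1/2$.

**The loss in period $j$.** Define $h(\top)=G$ and $h(\bot)=h(z_j)=0$. Let $h=1/2$ at the internal tree nodes and the other entries. In layer $r\ge1$, let $h=G(1-\eta)^{d-r}x_0$ at old nodes and $h=G(1-\eta)^{d-r}x_j$ at the rest. Then $P_jh=K_jh$, and we claim that
$$\mu_{s,a}+(P_jh)(s,a)\le\tfrac12+h(s)\quad\text{for all }s,a.\tag{15}$$
This is direct at $\top$, at $\bot$ and in the tree. At $z_j$ and in layers $1,\dots,d-1$, it holds because every edge from a node that is not old into an old node is penalized, and $\beta x_0\le x_j\le x_0$. At the other entries, the left side is at most $\frac12-2\eta+\frac1{2\beta^2}\le1$. At the exits, (15) is an equality for the final action of secret $j$. Every other exit action has slack at least $G(x_j-x_{j+1})\ge G\delta/3$.

Let $N$ count the steps at exits during the period, and let $N^*$ count the plays of the final action of secret $j$. Summing (15) gives
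$$\mathbb E\sum_{t\text{ in period }j}\big(\tfrac12-\mu_t\big)\ge\frac{G\delta}3\,\mathbb E[N-N^*]-G.\tag{16}$$

**Counting visits.** Condition on the earlier secrets and on the history before the period. Secret $j$ is still uniform among its candidates. Let $o_t$ be the probability of being at an entry at step $t$ of the period. Then $o_{t+1}\ge\eta/2+(1-4\eta)o_t$, so $o_t\ge1/10$ for $t\ge1+1/\eta$. From an entry, the agent is at an exit $d$ steps later with probability at least $1.9\eta\psi\beta^{d-1}\ge1.6\eta$, whatever it plays. Hence
$$\mathbb EN\ge0.16\,\eta\,(n-d-1-1/\eta)\ge\eta n/10.$$

Every exit visit except possibly the first requires its own move from an entry to layer $1$ during the period. Such a move has conditional probability at most $3\eta$ at each step. So $N$ is stochastically dominated by $1+\mathrm{Bin}(n,3\eta)$, and $\mathbb EN^2\le(5\eta n)^2$.

Now consider the null kernel in which the final action of secret $j$ has forward mass $x_{j+1}$. This kernel does not depend on secret $j$, and the same bound on $N$ holds under it. Averaged over the secret, it therefore gives $\mathbb E_0N^*\le5\eta n/k$.

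The null row and the actual row differ in two entries, by at most $\delta/2$ each, and these entries are at least $0.45$. Their KL divergence is thus at most $2\delta^2$. Markov's inequality, the chain rule for KL divergence, and the inequalities of Pinsker and Jensen give, on average over the secret,
$$\mathbb P(N^*>\eta n/40)\le\frac{200}k+\sqrt{\frac{5\delta^2\eta n}k}=\frac{200}k+\sqrt5\,c\le\frac1{40000},$$
for small $c$ and large $S_0$. By Cauchy–Schwarz, $\mathbb EN^*\le\eta n/40+5\eta n/200=\eta n/20$.

The right side of (16) is therefore at least $\delta n/120-G$. By (15), the leftover steps contribute at least $-G$. Since $\delta n\ge cS/\eta^2$ and $S_0$ is large, averaging over all secrets gives
$$\mathbb E\Big[T\rho_\eta-\sum_t\mu_t\Big]\ge\frac{m\delta n}{120}-(m+1)G=\Omega\big(\sqrt{mkT/\eta}\big).$$
Finally, $mk=\Theta(S^2A/\ln^3S)$, and some choice of the secrets attains at least the average. □

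## 6 CONCLUSIONS

We determined the minimax regret of learning an MDP under random adversarial corruptions, up to logarithms, for $\epsilon\le1/4$, $\sigma^2\le D$ and large $T$. An efficient algorithm attains it without knowing the diameter, the noise level or the corruption rates. We also showed that corrupted transitions cost a learner no more per step, in the long run, than they cost an agent who knows the MDP. Matching that agent raises the worst case learning cost by a factor $\sqrt S$, up to logarithms.

We leave two questions open. The algorithm of Figure 2 needs the bound $H$ and exponential time, and we do not know whether its rate can be attained without them. Also, Theorem 7 concerns $\eta D\ge5$, so the optimal learning cost against the robust gain for $0<\eta\ll1/D$ is not determined here.

## REFERENCES

S. Agrawal, W. M. Koolen, and S. Juneja. Optimal best-arm identification methods for tail-risk measures. *NeurIPS*, 2021.

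S. Agrawal, T. Mathieu, D. Basu, and O.-A. Maillard. CRIMED: Lower and upper bounds on regret for bandits with unbounded stochastic corruption. *ALT*, 2024. arXiv:2309.16563.

Anonymous. Online learning under adversarial corruptions. Manuscript under double-blind review.

A. Appel and V. Kosoy. Regret bounds for robust online decision making. arXiv:2504.06820, 2025.

P. L. Bartlett and A. Tewari. REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. *UAI*, 2009.

V. Boone and Z. Zhang. Achieving tractable minimax optimal regret in average reward MDPs. arXiv:2406.01234, 2024.

X. Chen, Y. Li, and M. Yannakakis. Computing a fixed point of contraction maps in polynomial queries. arXiv:2403.19911, 2024.

S. Filippi, O. Cappé, and A. Garivier. Optimism in reinforcement learning and Kullback–Leibler divergence. *Allerton*, 2010.

J. Honda and A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. *COLT*, 2010.

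T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 11:1563–1600, 2010.

S. Kapoor, K. K. Patel, and P. Kar. Corruption-tolerant bandit learning. *Machine Learning*, 108(4):687–715, 2019.

J. Liu, H. Luo, L. J. Ratliff, and Z. Zhang. Near-optimal $\sqrt K$-regret for online learning in uninformed Markov games. arXiv:2611.01649, 2026.

R. Ortner, O.-A. Maillard, and D. Ryabko. Selecting near-optimal approximate state representations in reinforcement learning. arXiv:1405.2652, 2014.

Y. Tian, Y. Wang, T. Yu, and S. Sra. Online learning in unknown Markov games. *ICML*, 2021.

Y. Wang and S. Zou. Online robust reinforcement learning with model uncertainty. *NeurIPS*, 2021.

G. Zamir, M. Zurek, and Y. Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026.

Z. Zhang and X. Ji. Regret minimization for reinforcement learning by evaluating the optimal bias function. *NeurIPS*, 2019.
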